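# Smoothness Adds Up: Spillovers, Homophily, and the Limits of Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine the minimax exponent for estimating a common spillover coefficient from one sparse network, when outcomes, friendships and treatment are unknown Hölder functions of $q$ covariates. Root-$n$ estimation is possible if and only if the three smoothness indices sum to at least $q/2$. Apart from the boundary case, the same threshold governs heterogeneous and nonlinear spillovers. Spillovers can therefore be root-$n$ estimable when direct effects are not. Friends' covariates are unnecessary for identification, but discarding them raises the required smoothness by exactly the smoothness of the propensity score.

## 1 Introduction

Observational studies of spillovers compare people who look alike but whose friends made different treatment choices. Sánchez-Becerra (2022) gave this comparison a foundation. If take-up and friendships depend on observed covariates, then a person's own covariates remove all confounding, and a three-dimensional *network propensity score* summarizes them. The accompanying estimator requires a correct parametric first stage and a growing number of networks.

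With continuous covariates, however, no two people look exactly alike. The remaining bias depends on three unknown functions: the outcome regression, the link probability and the propensity score. This raises two questions. How accurately can spillovers be learned when all three are nonparametric? And is the reduction to own covariates harmless for estimation?

This paper answers both. Let the three functions have smoothness $s_Y$, $s_A$ and $s_D$, write $\bar s=\min\{s,1\}$, and set

$$S=s_Y+s_A+s_D,\qquad g=\bar s_A+\max\{\bar s_Y,\bar s_D\}.$$

The main result is that the minimax error for a common spillover coefficient is $n^{-e+o(1)}$, where

$$e=\min\Big\{\frac12,\ \frac{S+g}{q+2g}\Big\}.\tag{1}$$

This holds in every dimension and for all positive smoothness indices. The covariate density is only assumed to be bounded above and below.

I then establish two further findings. First, the threshold $S=q/2$ persists when spillovers are heterogeneous and nonlinear in the number of treated friends. Second, no estimator based on own covariates and friend counts can reach it. The resulting comparison is:

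| Target and data | Root-$n$ threshold |
|---|---|
| Direct effect without interference (Robins et al., 2008, 2009) | $s_Y+s_D=q/2$ |
| Spillover, own covariates and friend counts | $s_Y+s_A=q/2$ |
| Spillover, linked network data | $s_Y+s_A+s_D=q/2$ |

Section 2 reviews earlier work and Section 3 sets out the model. Sections 4 and 5 state the minimax results. Section 6 constructs the estimators and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Literature

Three lines of work are closest. The first adjusts for covariates under interference. Forastiere, Airoldi and Mealli (2021) use a generalized propensity score. Emmenegger et al. (2022) and Leung and Loupos (2022) allow flexible first stages under conditions on a product of two errors. Liu (2026) combines a treatment model and a dyadic link model in a doubly robust estimator. These papers give sufficient conditions for inference. The minimax results of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) concern experiments. To my knowledge, neither (1) nor the three-term threshold was known.

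The second studies functionals of independent data. Robins et al. (2008, 2009) obtain the exponent $2s/(q+2s)$, with $s=s_Y+s_D<q/2$, for treatment effects with a sufficiently smooth covariate density. I borrow several devices from this literature:

- products of approximation errors (Donald and Newey, 1994);
- undersmoothed fits on separate folds (Newey and Robins, 2018);
- differences between unusually close observations (Robins et al., 2008; Shen et al., 2020).

Correcting a close pair with a coarser polynomial fit, and exploiting a rough density in a lower bound, are ideas from recent work on constant-variance regression (Dobriban, Mukherjee, Robins and Wang, 2026; Aronow and Lopatto, 2026). I cite these two preprints from memory, and no proof below relies on them.

The third uses the network to remove confounding. My instrument is a recentered exposure in the sense of Borusyak and Hull (2023). Egami and Tchetgen Tchetgen (2021) obtain negative controls from network data. The availability of such controls is one reason that lower bounds for independent data do not transfer: an estimator can inspect friends of friends.

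## 3 Model

There is one undirected network $A$ on $n$ individuals. Any group-level characteristic is conditioned on and suppressed. Individual $i$ has covariates $C_i\in[0,1]^q$, a binary treatment $D_i$, and $L_i=\sum_jA_{ij}$ friends, of whom $T_i=\sum_jA_{ij}D_j$ are treated. The researcher observes $(Y,D,C,A)$.

**Assumption (Sampling).** The pairs $(C_i,D_i)$ are i.i.d., $C_i$ has density $f$, and $\mathbb P(D_i=1\mid C_i)=p(C_i)$.

**Assumption (Dyadic Network).** Given $(C,D)$, the links $A_{ij}$, $i<j$, are independent with probabilities $\kappa(C_i,C_j)/n$, where $\kappa$ is symmetric.

**Assumption (Anonymous Interference).** $Y_i=m(D_i,T_i,L_i,C_i)+\varepsilon_i$. Given $(A,C,D)$, the errors are independent, with mean zero and variance at most $K(1+L_i^2)$.

This is the structure that Sánchez-Becerra's assumptions deliver, specialized to bounded expected degree. Under those assumptions $m(d,t,l,x)$ is the mean potential outcome at covariate value $x$.

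Let $\|\cdot\|_s$ be the Hölder norm: the largest of the sup norms of the derivatives of order below $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest such derivatives.

**Assumption (Smoothness and Support).** For a fixed $K\ge4$, both $f$ and $\kappa$ take values in $[1/K,K]$, $p$ takes values in $[1/K,1-1/K]$, and

$$\|p\|_{s_D}\le K,\qquad\|\kappa\|_{s_A}\le K,\qquad\|m(d,t,l,\cdot)\|_{s_Y}\le K(1+l).$$

Let $\mathcal P$ be the class of models satisfying these assumptions. Let $\mathcal P_0\subset\mathcal P$ be the subclass with a common spillover coefficient,

$$m(d,t,l,x)=\alpha(d,l,x)+\gamma\,w_l\,t,\qquad|\gamma|\le K.$$

The weights $w_l\in(0,1]$ are known. Taking $w_l=1/\max\{l,1\}$ gives the share of treated friends, and $w_l=1$ gives their number. Individual slopes may be random if their conditional mean is $\gamma$.

In the larger class, fix a stratum $(d,l)$ with $l\ge1$ and define

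$$\theta(t)=\mathbb E[m(d,t,l,C_i)\mid D_i=d,\ L_i=l],\qquad 0\le t\le l.$$

In Sánchez-Becerra's random coefficients model with share exposure, $\theta(l)-\theta(0)$ is the average spillover on untreated ($d=0$) or treated ($d=1$) individuals with $l$ friends.

Constants in $\lesssim$ and $O(\cdot)$ are uniform over the class and independent of $n$.

## 4 The Minimax Rate

Define $\mathcal R_n=\inf_{\hat\gamma}\sup_{\mathcal P_0}\mathbb E|\hat\gamma-\gamma|$.

**Theorem 1 (Minimax Exponent).** *For all $q\ge1$, $s_Y,s_A,s_D>0$ and $\epsilon>0$,*

$$\max\{n^{-1/2},n^{-e-\epsilon}\}\lesssim\mathcal R_n\lesssim n^{-e}.$$

*In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if $S\ge q/2$.*

Confounding must travel from $i$'s outcome to her covariates, across a link to $j$'s covariates, and on to $j$'s treatment. Differencing at both ends of the link leaves a product of three approximation errors. At the typical spacing $n^{-1/q}$ between observations, this product is $n^{-S/q}$.

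Below the threshold, it pays to use pairs that are closer by a factor $\rho$. Doing so at one end of the link keeps a fraction $\rho^q$ of the data and shrinks two of the three errors. The better end gives a factor $\rho^g$. Theorem 1 shows that no other procedure improves the exponent.

**Remark 1 (Equal smoothness).** If all three indices equal $s$, root-$n$ estimation requires exactly $s\ge q/6$. Below that level, and for $s\le1$, the exponent is $5s/(q+4s)$. Substituting $S$ into the formula for independent data would give $6s/(q+6s)$, which is unattainable.

**Theorem 2 (Heterogeneous Spillovers).** *For $t\ne t'$, the minimax mean absolute error for $\theta(t)-\theta(t')$ over $\mathcal P$ has order $n^{-1/2}$ if $S>q/2$. If $S\le q/2$, it lies between $n^{-e-o(1)}$ and $n^{-S/q+o(1)}$. Hence root-$n$ estimation is impossible when $S<q/2$.*

**Remark 2 (Direct effects).** The lower bound of Robins et al. (2009) embeds in $\mathcal P$ with constant $\kappa$ and no interference. Thus, when $s_Y+s_D<q/2<S$, average spillovers are root-$n$ estimable and the average direct effect is not.

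## 5 The Value of Friends' Covariates

Network propensity score estimators use only the records $(Y_i,D_i,T_i,L_i,C_i)_{i\le n}$. They do not use who is linked to whom. Let $\mathcal R_n^{\rm own}$ be the minimax risk over $\mathcal P_0$ among all functions of these records.

**Theorem 3 (Own Covariates).** *Whatever the value of $s_D$, $\mathcal R_n^{\rm own}=O(n^{-1/2})$ if and only if $s_Y+s_A\ge q/2$. Otherwise $\mathcal R_n^{\rm own}\gtrsim n^{-1/2+c}$ for some $c>0$.*

The friend propensity score is

$$p_f(x)=\frac{\int\kappa(x,y)p(y)f(y)\,dy}{\int\kappa(x,y)f(y)\,dy}.$$

It can be as rough as $\kappa$, however smooth $p$ is. To benefit from the smoothness of $p$, the researcher must predict each friend's treatment from that friend's covariates.

## 6 Estimation

Fix a stratum and let $F_i=1\{D_i=d,L_i=l\}$. Polynomials below have degree at most $\lceil\max\{s_Y,s_A,s_D\}\rceil$. Estimates are clipped to the known range of their target, and ratios with a zero denominator are set to zero.

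### 6.1 Double Differencing

Let $N$ be the dimension of the polynomial space. Choose disjoint small cubes $I_0,\dots,I_N\subset[0,1]^q$ such that any points $u_k\in I_k$, $1\le k\le N$, have Lagrange polynomials $\ell_k$ with uniformly bounded coefficients. Small neighborhoods of a unisolvent set will do.

Partition $[0,1]^q$ into cubes of side $H=1/\lceil n^{1/q}\rceil$. Call a cube $Q$ *$\rho$-active* if, rescaled to the unit cube, it contains exactly $N+2$ individuals: one in each of $I_1,\dots,I_N$, and two at points $u,u'\in I_0$ with $|u-u'|\le\rho$.

The contrast $c_Q\in\mathbb R^n$ gives weights $1$ and $-1$ to this pair, $\ell_k(u')-\ell_k(u)$ to the individual in $I_k$, and zero to everyone else. It annihilates polynomials, and its auxiliary weights are $O(\rho)$. A Taylor expansion at the first point of the pair therefore gives, for a function $v$ evaluated at the sample points and $s\in\{s_Y,s_A,s_D\}$,

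$$|c_Q'v|\lesssim\|v\|_sH^s(\rho^s+\rho)\lesssim\|v\|_sH^s\rho^{\bar s}.\tag{2}$$

Set $(\rho_E,\rho_F)=(\rho,1)$ if $\bar s_Y\ge\bar s_D$, and $(1,\rho)$ otherwise. With $F_Q=\prod_{i:C_i\in Q}F_i$, define

$$M_E=\sum_{Q\ \rho_E\text{-active}}F_Q\,c_Qc_Q',\qquad M_F=\sum_{Q\ \rho_F\text{-active}}c_Qc_Q',$$

$$Z=AM_FD,\qquad\hat\gamma=\frac{Y'M_EZ}{w_l\,T'M_EZ}.$$

**Theorem 4 (Double Differencing).** *Uniformly over $\mathcal P_0$ and $\rho\in(0,1]$,*

$$\mathbb E|\hat\gamma-\gamma|\lesssim n^{-S/q}\rho^g+(n\rho^q)^{-1/2}.$$

*With $\rho=1$ and $Z$ replaced by $T$, the bound is $n^{-(s_Y+s_A)/q}+n^{-1/2}$.*

### 6.2 Weighting for Heterogeneous Effects

Now use cubes of side $H$ with $b=nH^q\asymp n^\epsilon$. Split individuals by index into $k+2$ nearly equal folds, and for each individual label the other folds $0,\dots,k$.

A *fit* is a least squares polynomial within that individual's cube, evaluated at her covariates. It is *regular* if its Gram matrix in rescaled coordinates has eigenvalues in $[b/c_1,c_1b]$, for a large constant $c_1$. Irregular fits are set to zero. Write

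$$\Phi(x_1,\dots,x_k)=\sum_{r=0}^k\prod_{a=1}^r(1-x_a),\qquad\text{so that}\qquad x\,\Phi(x,\dots,x)=1-(1-x)^{k+1}.\tag{3}$$

1. For individual $j$, let $\hat p_j^a$ fit the indicator of having treatment $D_j$ in fold $a$. Clip $\hat p_j^0$ to $[1/K,1]$ and set $u_j=\Phi(\hat p^1_j/\hat p^0_j,\dots,\hat p^k_j/\hat p^0_j)/\hat p^0_j$.
2. Set $W_i=\binom lt^{-1}1\{T_i=t\}\prod_{j:A_{ij}=1}u_j$. Let $\hat W_i^a$ fit $W$ among members of fold $a$ with $F=1$, and set $W_i^*=W_i\Phi(\hat W^1_i,\dots,\hat W^k_i)$.
3. Let $\hat m_i$ fit $Y$ among members of fold $0$ with $F=1$ and $T=t$.

The estimator is

$$\hat\theta(t)=\frac{\sum_iF_i\{\hat m_i+W_i^*(Y_i-\hat m_i)\}}{\sum_iF_i}.$$

**Theorem 5 (Corrected Weights).** *For every sufficiently small $\epsilon>0$ there is a fixed $k$ such that, uniformly over $\mathcal P$,*

$$\mathbb E|\hat\theta(t)-\theta(t)|\lesssim n^{-1/2}+n^{-(1-\epsilon)S/q}.$$

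## 7 Conclusion

A model of network formation contributes to precision as well as identification. At the root-$n$ threshold, smoothness of the link function substitutes one for one for smoothness of outcomes or take-up. Using all three requires friends' covariates.

Some questions remain open. Below the threshold, the lower bound is sharp up to a factor $n^{o(1)}$, and the heterogeneous exponent is only bracketed. The lower bounds use rough covariate densities, so a known density might permit faster rates. The estimators are designed to attain rates, and I make no claim about their constants.

## A Proofs

The supporting Lemmas 1–3 are stated in Section A.3.

### A.1 Upper Bounds

Write $\nu(x,y)=\kappa(x,y)/\sum_j\kappa(x,C_j)$ and $\nu_x[v]=\sum_j\nu(x,C_j)v_j$. The function $n\nu$ is bounded away from zero and has bounded $s_A$-Hölder norm in each argument.

**Proof of Theorem 4 (Double Differencing).** We may assume that $n\rho^q$ exceeds a large constant. Let $N_E$ and $N_F$ count the active cubes at the two tolerances, and put $N_*=N_EN_F/n$.

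The number of $\rho$-active cubes has mean of order $n\rho^q$. Resampling one covariate changes it by at most two, and does so with probability $O(\rho^q)$. By the Efron–Stein and Chebyshev inequalities, $N_*\gtrsim n\rho^q$ outside an event of probability $O(1/(n\rho^q))$. Condition on such a $C$.

With $\alpha=\alpha(d,l,\cdot)$, the unclipped error is $(G_\alpha+G_\varepsilon)/(w_lG_T)$, where

$$G_v=\sum_{Q\ \rho_E\text{-active}}F_Q(c_Q'v)(c_Q'Z).$$

*Variances.* The factor $F_Qc_Q'Z$ is bounded. It vanishes unless a member of $Q$ has a friend in a $\rho_F$-active cube, which has probability $O(N_F/n)$. Hence $\mathbb EG_\varepsilon^2\lesssim N_*$.

Next resample a link $A_{ij}$ with $C_i\in Q$. It changes with probability $O(1/n)$. It can affect $Q$'s term only if $j$, or another friend of a member of $Q$, lies in a $\rho_F$-active cube. Each link affects at most two terms. Efron–Stein thus bounds the variances of $G_\alpha$ and $G_T$ given $(C,D)$ by $O(N_*)$.

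*Numerator.* Put $\tilde D=M_FD$ and $r(x)=\nu_x[\tilde D]$. Let $P_Q$ be the probability of $F_Q=1$ given $(C,D)$ under the coupled lists of Lemma 1. Then

$$\mathbb E[F_Qc_Q'Z\mid C,D]=lP_Q\,c_Q'r+O(1/n).$$

Treatments are independent given $C$, so $r(x)$ and $\nu_x[D\tilde D]$ have standard deviations $O(\sqrt{N_F}/n)$. The mean $\bar r$ of $r$ satisfies

$$c_Q'\bar r=\sum_{\tilde Q\ \rho_F\text{-active}}(c_Q'\,\nu\,c_{\tilde Q})(c_{\tilde Q}'p),$$

where $\nu$ denotes the matrix of sample values. Apply (2) to $\alpha$, to $p$, and to the argument of $\nu$ whose tolerance is $\rho$. This gives

$$|c_Q'\alpha|\,|c_Q'\bar r|\lesssim(N_F/n)H^S\rho^g.$$

Since $N_E\sqrt{N_F}/n\le\sqrt{N_*}$, we obtain $\mathbb E|G_\alpha+G_\varepsilon|\lesssim N_*H^S\rho^g+\sqrt{N_*}$.

*Denominator.* By Lemma 1, the mean of $Q$'s term in $G_T$ given $(C,D)$ is

$$P_Q\Big\{l\sum_ic_{Qi}^2\big(\nu_{C_i}[D\tilde D]-\nu_{C_i}[D]\,r(C_i)\big)+l^2(c_Q'\nu_\cdot[D])(c_Q'r)\Big\}+O(1/n).$$

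Here $|\bar r|=o(N_F/n)$ by (2). Moreover,

$$\mathbb E[D_j\tilde D_j\mid C]=(M_F)_{jj}\,p(C_j)(1-p(C_j))+p(C_j)(M_Fp)_j$$

and $\operatorname{tr}M_F\ge2N_F$, so $\nu_x[D\tilde D]$ has mean $\gtrsim N_F/n$. Therefore $G_T$ is at least a positive constant times $(N_F/n)\sum_QP_Q$, minus an error of mean absolute size $O(\sqrt{N_*})$.

Finally, $P_Q\gtrsim1$ when every member of $Q$ has treatment $d$. These events are independent across cubes and have probabilities bounded below. Hence $G_T\gtrsim N_*$ outside probability $O(N_*^{-1/2})$. Clipping handles the exceptional events and proves the first claim.

For $Z=T$, repeat the argument with $\tilde D=D$ and $N_F=n$. Now $|c_Q'\bar r|\lesssim H^{s_A}$. The expression in braces is at least $l\sum_ic_{Qi}^2r(C_i)(1-r(C_i))$, and $\bar r\in[1/K,1-1/K]$. The second claim follows. ∎

**Proof of Theorem 5 (Corrected Weights).** Choose $\epsilon$ so that $bH^{s_Y}\le1$ and $b^2\le\sqrt n$. Choose $k$ so that $b^{-(k+1)/2}\le H^{s_D}$ and $ks_D\ge s_A$.

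By scalar and matrix Chernoff bounds, all cubes hold $O(b)$ individuals and all treatment fits are regular, except with probability smaller than any power of $n$. Condition on such a $C$. The same bounds and Lemma 1 show that any given fit in steps 2 and 3 is irregular with probability $O(b^2/n)$. Regular fits have weights $O(1/b)$ and reproduce polynomials. In particular, $u_j$ and $F_iW_i^*$ are bounded.

*Friend weights.* Independence of the folds and (3) give, for $a\in\{0,1\}$,

$$\mathbb E[1\{D_j=a\}u_j\mid C]=1+O(H^{s_D}+b^{-(k+1)/2})=1+O(H^{s_D}).$$

Let $h_a(x)=\nu_x[1\{D=a\}u]$, with mean $\bar h_a$. Put $\varrho=h_1^th_0^{l-t}$ and $\bar\varrho=\bar h_1^t\bar h_0^{l-t}$. Since $\nu_x[1]=1$, we have $\|\bar h_a-1\|_{s_A}\lesssim H^{s_D}$, and hence

$$\|\bar\varrho-1\|_{s_A}\lesssim H^{s_D}.\tag{4}$$

Treatments in different cubes are independent. By Hoeffding's inequality, $\zeta=\max_i|\varrho(C_i)-\bar\varrho(C_i)|$ has mean $O(\sqrt{b\log n/n})$.

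*Corrected weights.* Apply Lemma 1 to one cube, and condition on $(C,D)$ and its members' degrees. The variables $W_i$ with $F_i=1$ are then independent with means $\varrho(C_i)$. By (4), each regular fit $\hat W_i^a$ has mean $\varrho(C_i)+O(H^{s_A+s_D}+\zeta)$. When these fits are regular, (3) shows that $W^*_i$ has conditional mean

$$1+O(H^{s_A+s_D}+\zeta).\tag{5}$$

*Error decomposition.* Write $m_i=m(d,t,l,C_i)$. The numerator of $\hat\theta(t)$ equals

$$\sum_iF_im_i+\sum_iF_iW_i^*\varepsilon_i+\sum_iF_i(W_i^*-1)(m_i-\hat m_i).$$

Each $\varepsilon_j$ enters with a bounded coefficient, so the errors contribute $O(\sqrt n)$ in mean absolute value. Irregular outcome fits contribute $O(b^2)$. What remains of the last sum is $G=\sum_iF_i(W_i^*-1)B_i$, where $B_i=O(H^{s_Y})$ is the approximation error of the outcome fit if it is regular, and zero otherwise.

Under the conditioning used for (5), $B_i$ depends only on the lists of fold $0$ and is independent of $W_i^*$. Consequently,

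$$\mathbb E\big|\mathbb E[G\mid C,D]\big|\lesssim nH^S+nH^{s_Y}\mathbb E\zeta+b^2\lesssim nH^S+\sqrt n.$$

One link changes $G$ by $O(bH^{s_Y})=O(1)$, so Efron–Stein gives $\operatorname{Var}(G\mid C,D)\lesssim n$. Applied to individuals and link shocks, the same inequality bounds the unconditional variances of $\sum_iF_im_i$ and $\sum_iF_i$ by $O(n)$. Since $\mathbb EF_i\gtrsim1$, the result follows. ∎

### A.2 Main Proofs

**Proof of Theorem 1 (Minimax Exponent).** The upper bound is Theorem 4 with

$$\rho=\min\{1,\ n^{-(1-2S/q)/(q+2g)}\}.$$

For the lower bound $n^{-1/2}$, take $f=\kappa=1$, $p=1/2$, $\alpha=0$ and standard normal errors. The Kullback–Leibler divergence between coefficients $0$ and $\gamma$ is at most $n\gamma^2$, and Le Cam's two-point bound applies.

Suppose from now on that $S<q/2$. I construct a prior under which the intercept, given $(A,C,D)$, is nearly symmetric about a multiple of $T$. Reflecting it then changes $\gamma$ while barely changing the law of the data.

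Fix a small $\epsilon>0$, and let $\Lambda$ denote any quantity bounded by a power of $\log n$. Put $H=n^{-(1+\epsilon)/q}$ and $R=\lceil2/\epsilon\rceil$. The *patches* are the cubes $H(k+[-2,2]^q)$, $k\in\mathbb Z^q$, that meet $[0,1]^q$. Let $\mathcal E$ be the event that every patch holds at most $R$ individuals and every degree is at most $\log n$. A union bound gives $\mathbb P(\mathcal E)\to1$ uniformly over $\mathcal P$.

*Step 1: A prior whose covariance adapts to the sample.* A *pair of type $(s,s',j)$* consists of two functions

$$\sum_kB(x/H-k)'\xi_k,\qquad\sum_k\tilde B(x/H-k)'\tilde\xi_k,$$

with $B,\tilde B$ from Lemma 2. We will use $\Lambda$ such pairs. Stack all their coefficients in $\xi$, and let $\mathcal B=\{|\xi|_\infty\le\log n\}$.

For a design $C$ with at most $R$ individuals per patch, define $\Gamma(C)$ to be the identity matrix except for the blocks linking $\xi_k$ and $\tilde\xi_k$ in the same pair and patch. Such a block equals $\beta M$, with $M$ from Lemma 2 evaluated at the individuals in that patch, and

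$$\beta=n^{-2\epsilon}2^{-j(1\{s>1\}+1\{s'>1\})}.$$

Under $N(0,\Gamma(C))$, the sample values of the two functions in a pair have cross-covariance

$$\beta\operatorname{diag}(\chi^j).\tag{6}$$

Here $\chi_i^j\in[0,1]$ is the sum over patches of the diagonal values in Lemma 2.

I claim that there is a finite measure $\Pi$ on pairs $(\xi,f_0)$, with $\xi\in\mathcal B$ and $0.9\le f_0\le1.1$, such that for every such design

$$\text{the }\xi\text{-marginal of }\prod_if_0(C_i)\,d\Pi\ \text{ is proportional to }N(0,\Gamma(C))\text{ restricted to }\mathcal B.\tag{7}$$

Consider one patch, with $N_0\le\Lambda$ coefficients and covariance block $I+\Delta$. The entries of $\Delta$ have norm at most $n^{-\epsilon}$ in the algebra $\mathcal A$ of Section A.3. The Gaussian density ratio

$$\Psi=\det(I+\Delta)^{-1/2}\exp\{-\tfrac12\xi'((I+\Delta)^{-1}-I)\xi\}$$

is holomorphic in those entries and bounded by two on the polydisc of radius $r_0=(10N_0^2\log^2n)^{-1}$. Cauchy's estimates give

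$$\Psi=1+\sum_{|\mathbf k|\ge1}\vartheta_{\mathbf k}(\xi)\,2(\Delta/r_0)^{\mathbf k},\qquad|\vartheta_{\mathbf k}(\xi)|\le1,$$

where $\mathbf k$ ranges over multi-indices. The norms of the elements $2(\Delta/r_0)^{\mathbf k}$ sum to at most $2\{(1-n^{-\epsilon}/r_0)^{-N_0^2}-1\}=o(1)$.

Lemma 3 therefore supplies, for each $\xi$, a measure on functions near one whose moments are $\Psi$ times a factor free of $\xi$. Combine it with the standard Gaussian measure restricted to the box, and take the product over patches. Let $f_0$ be the product of the patch functions, each extended by one outside its patch. Every point lies in at most $5^q$ patches, so a small tolerance in Lemma 3 keeps $f_0$ in $[0.9,1.1]$. This proves (7).

*Step 2: A Gaussian posterior.* Let $\eta(x)$ and a symmetric $z(x,x')$ depend on $\xi$. Suppose that, uniformly on $\mathcal B$, $\|\eta\|_{s_D}$ is at most a small constant and $\|z\|_{s_A}=o(1)$. Define

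$$p=\frac{e^\eta}{1+e^\eta},\qquad\kappa=\frac{ne^z}{n-1+e^z},\qquad G=(n-1)\log\frac{n-1+e^z}{n}.$$

Let the density $f$ solve

$$f(x)=\mathcal Z^{-1}f_0(x)(1+e^{\eta(x)})e^{G_1(x)},\qquad G_1(x)=\int G(x,x')f(x')\,dx',$$

where $\mathcal Z$ normalizes. Since $\|G\|_\infty=o(1)$, this map is a contraction on densities in $L^1$. Its fixed point lies in $[1/2,2]$, so $(f,p,\kappa)$ is admissible.

Put $\bar G=\int G_1f$ and

$$\mathcal U_n=\frac1{n-1}\sum_{i<j}\{G(C_i,C_j)-G_1(C_i)-G_1(C_j)+\bar G\}.$$

Up to a factor free of $(\xi,f_0)$, the likelihood of $(A,C,D)$ is

$$\mathcal Z^{-n}e^{n\bar G/2}\,e^{-\mathcal U_n}\prod_if_0(C_i)\,\exp\Big\{\sum_iD_i\eta(C_i)+\sum_{i<j}A_{ij}z(C_i,C_j)\Big\}.\tag{8}$$

Take the prior proportional to $\mathcal Z^ne^{-n\bar G/2}\,d\Pi$, which cancels the first factor.

For a bounded degenerate kernel $v$, Arcones and Giné (1993, Proposition 2.3) show that

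$$\mathbb P\Big(\Big|n^{-1}\sum_{i<j}v(C_i,C_j)\Big|>x\Big)\le c_2e^{-c_3x/\|v\|_\infty}$$

with universal constants. Thus $\mathbb E|e^{\mathcal U_n}-1|=o(1)$. Deleting $e^{-\mathcal U_n}$ from (8) and renormalizing changes the joint law of parameters and data by $o(1)$ in total variation.

In both applications below, the expression in braces in (8) is $h'\xi+\frac12\xi'\Omega\xi$ plus a term free of $\xi$. On $\mathcal E$, both $|h|_\infty$ and the largest absolute row sum of $\Omega$ will be $o(1)$. By (7), the modified posterior is a Gaussian restricted to $\mathcal B$. The unrestricted Gaussian has precision $\Gamma^{-1}-\Omega$ and mean

$$\sum_{r\ge0}(\Gamma\Omega)^r\Gamma h.\tag{9}$$

It has at most $n^2$ coordinates, each with mean $o(1)$ and variance at most two. Removing the restriction to $\mathcal B$ therefore costs another $o(1)$.

*Step 3: Cancelling friends of friends.* Let $V=\lceil q/s_A\rceil$ and let $\Theta$ be the adjacency matrix of the path on $\{1,\dots,2V\}$. Set

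$$\sigma=(0,1,0,-1,\dots)',\qquad\tau=(1,0,-1,0,\dots)'.$$

Then $\Theta\sigma$ is the first coordinate vector, and $\Theta\tau$ is plus or minus the last. Hence

$$\sigma'\Theta\tau=1,\qquad\sigma'\Theta^r\tau=0\quad(2\le r\le2V).\tag{10}$$

A *chain at levels $(j,j')$* has a pair $(y_v,a_v)$ of type $(s_Y,s_A,j)$ at each even position $v$. At each odd position it has a pair $(a_v,t_v)$ of type $(s_A,s_D,j')$. It contributes

$$\pm\mu_Y\sum_v\sigma_vy_v(x),\qquad\mu_A\sum_{v,v'}\Theta_{vv'}a_v(x)a_{v'}(x'),\qquad\mu_D\sum_v\tau_vt_v(x)$$

to an intercept $U$, to $z$ and to $\eta$, respectively. With $\phi$ as in Lemma 2, take

$$\mu_Y\le n^{-\epsilon}\Big(\frac H{\phi(s_Y,j)}\Big)^{s_Y},\quad\mu_A=n^{-\epsilon}\Big(\frac H{\phi(s_A,j+j')}\Big)^{s_A},\quad\mu_D=n^{-\epsilon}\Big(\frac H{\phi(s_D,j')}\Big)^{s_D}.$$

On $\mathcal B$, each contribution has Hölder norm at most $\Lambda n^{-\epsilon}$. The same is true after summing $O(\log n)$ chains.

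At the largest allowed $\mu_Y$, the product of the three amplitudes and the two factors $\beta$ is

$$n^{-7\epsilon}H^S\,2^{-j(\bar s_Y+\bar s_A)-j'(\bar s_A+\bar s_D)}.$$

Choose an integer $J$ with $2^{-J}\asymp\rho$. Whenever $j+j'\le J$, we can select $\mu_Y$ to make this product equal to

$$\delta=n^{-7\epsilon}H^S2^{-gJ}\gtrsim n^{-e-8\epsilon}.$$

On $\mathcal E$, we have $|h|_\infty\le\Lambda n^{-\epsilon}$ and $|h|_2\le\Lambda\sqrt n$, and the absolute row sums of $\Omega$ are at most $n^{-s_A/q}$. Step 2 therefore applies. Different chains occupy different blocks of $\Gamma$ and $\Omega$.

Evaluate one chain's contribution to $(U(C_i))_i$ at the mean (9). The term $r=0$ vanishes. Term $r\ge1$ is a sum over walks of length $r$ on the path, from an even position to an odd one. Each walk contributes an alternating product of covariance matrices and copies of $A$, applied to $D$. These covariance matrices depend only on the parity of the position, so the sum over walks factors out as $\sigma'\Theta^r\tau$.

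By (10), the terms $2\le r\le2V$ vanish. The later terms have total Euclidean norm at most $\Lambda\sqrt n\,(2n^{-s_A/q})^{2V+1}=O(1/n)$. By (6), the remaining term $r=1$ is

$$\pm\delta\operatorname{diag}(\chi^j)\,A\operatorname{diag}(\chi^{j'})\,D.\tag{11}$$

*Step 4: Cancelling close matches.* Use chains with a plus sign at levels $(J-a,a)$ for $0\le a\le J$, and with a minus sign at levels $(J-a,a-1)$ for $1\le a\le J$. Writing $\bar\chi=1-\chi$, the linear terms telescope:

$$\sum_{\rm chains}\pm\chi_i^j\chi_{i'}^{j'}=1-\bar\chi_i^J-\bar\chi_{i'}^J+\sum_{\rm chains}\pm\bar\chi_i^j\bar\chi_{i'}^{j'}.\tag{12}$$

By Lemma 2, $\bar\chi_i^j>0$ requires a nonempty set of fewer than $R$ other individuals within sup-distance $4H$ of $C_i$, whose rescaled distances from $C_i$ have product $O(2^{-j})$. The rescaled configurations with this property have volume at most $\Lambda2^{-qj}$. Since $nH^q\le1$, a union bound gives probability at most $\Lambda2^{-qj}$.

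If $C_i$ and $C_{i'}$ are more than $8H$ apart, their sets are disjoint and the two union bounds multiply. They are closer with probability $O(1/n)$. Every chain has $j+j'\ge J-1$, and links have probability $O(1/n)$. Hence the expected number of linked pairs at which (12) differs from one, on $\mathcal E$, is at most $\Lambda(n2^{-qJ}+1)$.

Combining this with (11), the Gaussian posterior mean of $(U(C_i))_i$ is $\delta T+\mathbf r$, where

$$\mathbb E\big[|\mathbf r|_2^2\,1_{\mathcal E}\big]\le\Lambda\delta^2(n2^{-qJ}+1)+o(1)=o(1).$$

The last equality uses $n^{-2S/q}\rho^{2g}\cdot n\rho^q=1$.

*Step 5: Reflection.* With independent standard normal errors, compare

$$Y_i=w_{L_i}U(C_i)+\varepsilon_i\qquad\text{and}\qquad Y_i=w_{L_i}\{2\delta T_i-U(C_i)\}+\varepsilon_i.$$

Both are mixtures of models in $\mathcal P_0$, with $\gamma=0$ and $\gamma=2\delta$, and they share the law of $(A,C,D)$. Under the Gaussian posterior, the two conditional laws of $Y$ are Gaussian with a common covariance of at least $I$. Their means differ by at most $2|\mathbf r|_2$.

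The total variation distance between the two mixtures therefore tends to zero. Le Cam's bound gives $\mathcal R_n\gtrsim\delta$, and $\epsilon$ was arbitrary. ∎

**Proof of Theorem 2 (Heterogeneous Spillovers).** The upper bounds follow from Theorem 5. On $\mathcal P_0$ the contrast equals $\gamma w_l(t-t')$, so the lower bounds follow from Theorem 1. ∎

**Proof of Theorem 3 (Own Covariates).** The second estimator in Theorem 4 uses only the records, which proves sufficiency.

Suppose $s_Y+s_A<q/2$, and put $c_*=s_A/q$. Use Steps 1 and 2 above with a single pair $(y,a)$ of type $(s_Y,s_A,J)$, where $2^{-qJ}\asymp n^{-3\epsilon}$. Take

$$U=\mu_Yy,\qquad z(x,x')=\mu_A\{a(x)x_1'+x_1a(x')\},\qquad\eta(x)=c_4x_1,$$

where $c_4>0$ is a small constant and the amplitudes are as in Step 3 with $(j,j')=(J,0)$. Then $\Omega=0$ and $\|z\|_\infty\le n^{-c_*}$. For sufficiently small $\epsilon<c_*/7$, we can arrange

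$$\mu_Y\mu_A\beta=\delta:=n^{-1/2+\epsilon}.$$

By (6), $U(C_i)$ has Gaussian posterior mean $\delta\chi_i^J\sum_jA_{ij}C_{j1}$. As in Step 4, replacing $\chi^J$ by one changes this vector by $o_P(1)$, because $\Lambda\delta^2n2^{-qJ}\to0$.

Let $b_d=\mathbb E[C_{j1}\mid D_j=d]$ in the drawn model. Compare the outcome means

$$w_{L_i}U(C_i)\qquad\text{and}\qquad w_{L_i}\Big\{2\delta\sum_jA_{ij}b_{D_j}-U(C_i)\Big\}.$$

Their spillover coefficients are $0$ and $2\delta(b_1-b_0)\gtrsim\delta$. Replacing $b_d$ by its sample analog $\hat b_d$ moves the mean vector by $O_P(\delta)$, which is negligible.

Define $\tilde C_j=C_{j1}-\hat b_{D_j}$ and $\mathbf v_i=w_{L_i}\sum_jA_{ij}\tilde C_j$. Subtract $\delta w_{L_i}\sum_jA_{ij}\hat b_{D_j}$ from each outcome. This quantity is a function of $\mathcal O=(C,D,T,L)$. Up to $o(1)$ in total variation, the two outcome vectors become $\pm\delta\mathbf v+N(0,I)$, plus independent Gaussian noise whose covariance depends only on $\mathcal O$. By the chi-square formula for Gaussian mixtures, it suffices to prove

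$$\mathbb E[\exp(\delta^2\mathbf v'\tilde{\mathbf v})\mid\mathcal O]\to1\quad\text{in probability},\tag{13}$$

where $\tilde{\mathbf v}$ is a conditionally independent copy.

Group individuals into classes with equal $(D,T,L)$. On $\mathcal E$ there are $\Lambda$ classes. Couple $A$ with an Erdős–Rényi graph independent of $(C,D)$, changing $O_P(n^{1-c_*})$ links. For that graph, the sums of $\tilde C$ over classes have total absolute value $O_P(\Lambda\sqrt n)$. Hence for $A$ this total is at most $\Lambda n^{1-c_*}$ with probability tending to one. Fix an $\mathcal O$ with this property and satisfying $\mathcal E$.

The uniform law on graphs compatible with $\mathcal O$ is invariant under permutations within classes. Fix $\tilde{\mathbf v}$, whose entries are at most $\log n$ in absolute value, and apply a uniform such permutation to any compatible graph. The bound on class sums gives $|\mathbb E\,\mathbf v'\tilde{\mathbf v}|\le\Lambda n^{1-c_*}$. A transposition changes $\mathbf v'\tilde{\mathbf v}$ by at most $\Lambda$, so Azuma's inequality applies.

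The actual conditional law of $A$ has density at most $\exp(2n^{1-c_*}\log n)$ relative to this uniform law, since $\|z\|_\infty\le n^{-c_*}$ and $\mathcal O$ fixes the number of links. Therefore

$$\mathbb P\big(|\mathbf v'\tilde{\mathbf v}|>n^{1-3\epsilon}\mid\mathcal O\big)\le2\exp\{2n^{1-c_*}\log n-n^{1-6\epsilon}/\Lambda\}\le e^{-\sqrt n}.$$

Off this event the exponent in (13) is at most $n^{-\epsilon}$ in absolute value. On it, the exponent is at most $n^{2\epsilon}\log^2n$. This proves (13), and Le Cam's bound gives $\mathcal R_n^{\rm own}\gtrsim\delta$. ∎

### A.3 Supporting Lemmas

**Lemma 1 (Friend Sampling).** *Given $(C,D)$, the friend lists of any $k$ individuals can be coupled, outside probability $O(k^2/n)$, with independent lists of the following form. Individual $i$ has a Poisson number of friends with mean $n^{-1}\sum_j\kappa(C_i,C_j)$, drawn independently with probabilities $\nu(C_i,C_j)$.*

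For the next two lemmas, fix $R$ and let $\mathcal X=[-2,2]^q$. Let $\mathcal A$ consist of sequences $G=(G_0,\dots,G_R)$, where $G_0=0$ and $G_r$ is a symmetric function on $\mathcal X^r$, with finite norm

$$\|G\|=\max_r\ \inf\Big\{\sum_k|c_k|:\ G_r=\sum_kc_k\prod_{a=1}^rv_{ka}(u_a),\ \ |v_{ka}|\le1\Big\}.$$

The sums are countable and the functions measurable. This norm dominates the sup norm and is submultiplicative under pointwise products.

Fix a smooth $\psi\ge0$ supported in $[-1,1]^q$ whose integer translates sum to one. Put $\phi(s,j)=2^j$ if $s\le1$, and $\phi(s,j)=1$ otherwise.

**Lemma 2 (Diagonal Kernels).** *Let $0\le j\lesssim\log n$ be an integer. There are vectors $B,\tilde B$ of at most $\Lambda$ smooth functions supported in $\mathcal X$, whose derivatives of order $k\ge0$ are $O(\phi(s,j)^k)$ and $O(\phi(s',j)^k)$ respectively. There is also a matrix $M$ with entries in $\mathcal A$ of norm at most $\Lambda2^{j(1\{s>1\}+1\{s'>1\})}$. For distinct $u_1,\dots,u_r\in\mathcal X$ with $r\le R$, they satisfy*

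$$B(u_a)'M(u_1,\dots,u_r)\tilde B(u_b)=1\{a=b\}\,\psi(u_a)\chi_a.$$

*Here $\chi_a\in[0,1]$ does not depend on $(s,s')$. It equals one if $r=1$ or $\prod_{b\ne a}|u_a-u_b|_\infty>8^R2^{-j}$.*

**Lemma 3 (Prescribed Moments).** *For each $\iota\in(0,1)$ there is $c(R,\iota)>0$ with the following property. Let $G^1,G^2,\ldots\in\mathcal A$ satisfy $\sum_k\|G^k\|\le c(R,\iota)$. For every sequence $\vartheta$ with $|\vartheta_k|\le1$, there is a finite positive measure $\pi_\vartheta$ on a fixed countable set of functions $v:\mathcal X\to[1-\iota,1+\iota]$ such that*

$$\int\prod_{a=1}^rv(u_a)\,d\pi_\vartheta=b_r(u)\Big\{1+\sum_k\vartheta_kG_r^k(u)\Big\},\qquad0\le r\le R.$$

*The functions $b_r$ are positive and do not depend on $\vartheta$, and $\pi_\vartheta$ is affine in $\vartheta$.*

### A.4 Proofs of Supporting Lemmas

**Proof of Lemma 1 (Friend Sampling).** Couple each link from the $k$ individuals to an outsider with a Poisson variable of the same mean. Each coupling fails with probability $O(n^{-2})$. Under either law, a link within the set occurs with probability $O(k^2/n)$. Independent Poisson counts have the stated representation. ∎

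**Proof of Lemma 2 (Diagonal Kernels).** Take a smooth $\varphi$ with values in $[0,1]$, equal to one on $[-4,4]^q$ and supported in $[-8,8]^q$. The functions $\varphi_k(v)=\varphi(2^kv)-\varphi(2^{k+1}v)$, $k\ge0$, are nonnegative and sum to one for $0<|v|_\infty\le4$. Each is supported where $2\le2^k|v|_\infty\le8$.

Let $\omega_k(v)$ be the vector with entries $\sin(\phi(s,k)v_i/8)$. On the support of $\varphi_k$, its length has order $\phi(s,k)2^{-k}$. The function

$$\ell^{ab}_k(u)=\frac{\omega_k(u-u_b)'\,\omega_k(u_a-u_b)}{|\omega_k(u_a-u_b)|^2}$$

equals one at $u_a$ and zero at $u_b$. Define $\tilde\omega_k$ and $\tilde\ell_k^{ab}$ likewise using $s'$. Let $\psi_0$ be a smooth cutoff supported in $\mathcal X$ and equal to one on $[-1,1]^q$. Consider the kernel

$$\psi_0(u)\psi_0(\tilde u)\sum_a\psi(u_a)\sum_{\substack{(k_b)_{b\ne a}\\ \sum_bk_b\le j}}\ \prod_{b\ne a}\varphi_{k_b}(u_a-u_b)\,\ell^{ab}_{k_b}(u)\,\tilde\ell^{ab}_{k_b}(\tilde u).$$

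At the sample points it has the required values, with

$$\chi_a=\sum_{\sum_bk_b\le j}\ \prod_{b\ne a}\varphi_{k_b}(u_a-u_b).$$

If $\chi_a<1$, some tuple with $\sum_bk_b>j$ has a nonzero product. This forces $\prod_{b\ne a}|u_a-u_b|_\infty\le8^R2^{-j}$.

Expand the sines of $u-u_b$ and $\tilde u-u_b$ by the addition formula. The kernel becomes $B(u)'M\tilde B(\tilde u)$, where each entry of $B$ and $\tilde B$ is $\psi_0$ times a product of at most $R$ sines and cosines. There are $\Lambda$ such entries, with the stated derivative bounds. Averaging over orderings of the sample points makes the entries of $M$ symmetric functions.

Each entry of $M$ is a sum of $\Lambda$ products. Apart from bounded functions of single points, each product has one factor for each $b\ne a$, of the form

$$\varphi_k(v)\,\frac{\omega_{k,i}(v)\,\tilde\omega_{k,i'}(v)}{|\omega_k(v)|^2|\tilde\omega_k(v)|^2},\qquad v=u_a-u_b,\quad k=k_b.$$

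This factor is $2^{k(1\{s>1\}+1\{s'>1\})}$ times a function of $2^kv$ with fixed compact support and derivatives bounded uniformly in $k$. As a function of $v$, the latter has a Fourier series of period 32 whose coefficients have uniformly bounded absolute sum. Each real Fourier mode in $u_a-u_b$ is a sum of two products of functions bounded by one. Multiplying over $b$ and using $\sum_bk_b\le j$ gives the norm bound. ∎

**Proof of Lemma 3 (Prescribed Moments).** Call a function *admissible* if its values lie in $[1-\iota,1+\iota]$. The *moments* of a signed measure $\pi$ on such functions are $(\int v^{\otimes r}d\pi)_{0\le r\le R}$.

Fix $1\le r\le R$ and functions $v_1,\dots,v_r$ bounded by two. In the polynomial $(t_0+\sum_at_av_a)^{\otimes r'}$, the coefficient of $t_1\cdots t_r$ is zero unless $r'=r$. In that case it is $r!$ times the symmetrization of $v_1\otimes\cdots\otimes v_r$.

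For polynomials of degree at most $R$, this coefficient is a fixed linear combination of values on a finite grid. Choose the grid so close to $(1,0,\dots,0)$ that all resulting functions are admissible. Summing over product representations, every $G\in\mathcal A$ is the moment sequence of a countably supported signed measure with total variation $O(\|G\|)$.

For each admissible $v$, apply this to $(G_r^k\,v^{\otimes r})_r$ and call the resulting measure $\mathcal T_k(v,\cdot)$. If $c(R,\iota)$ is small, the positive kernel $\mathcal T=\sum_k|\mathcal T_k|$ has mass at most $1/2$. Let $\delta_1$ be the point mass at the constant function one, and define

$$\pi=\sum_{i\ge0}\delta_1\mathcal T^i,\qquad\pi_\vartheta=\pi+\sum_k\vartheta_k\,\pi\mathcal T_k.$$

The measure $\pi$ is finite and countably supported. Since $\pi\mathcal T=\pi-\delta_1\le\pi$, each $\pi_\vartheta$ is positive. If $b_r$ denotes the $r$th moment of $\pi$, then $\pi\mathcal T_k$ has $r$th moment $b_rG_r^k$. This gives the stated identity. ∎
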